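# Support Vector Machines with Random Labels: Feasibility, Penalty Parameters, and the Degree of a Typical Boolean Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty formulations of support vector machines (SVM) recover the hard margin solution only if the hard margin problem is feasible, and the required penalty parameter depends on the unknown solution. In this paper we study both issues for random labels, with no assumption on the training vectors or the kernel. The main principle is that separating all the data is as hard as interpolating a random half of them. We prove this for the margin, with constants independent of the dimension and the sample size, and we locate the exact penalty threshold up to polynomial factors. We then determine when the polynomial kernel separates a random labeling of the Boolean cube: almost every Boolean function of $n$ variables has threshold degree $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. These values were conjectured by Wang and Williams in 1991. The best earlier upper bound known to us is $n/2+O(\sqrt{n\log n})$.

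## 1 Introduction

A support vector machine (SVM) is trained on vectors $x_1,\dots,x_l\in R^n$ with labels $y_i\in\{1,-1\}$. A function $\phi$ maps the vectors into a Hilbert space, and $K(x,x')=\langle\phi(x),\phi(x')\rangle$ is the kernel. The hard margin problem and its dual are

$$(P_0)\qquad \min\ \tfrac12\|w\|^2\quad\text{s.t.}\quad y_i(\langle w,\phi(x_i)\rangle+b)\ge1,\ i=1,\dots,l,$$

$$(D_0)\qquad \min\ \tfrac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j)-\sum_i\alpha_i\quad\text{s.t.}\quad y^T\alpha=0,\ \alpha\ge0.$$

The soft margin problems of Cortes and Vapnik (1995) lower the right-hand sides of $(P_0)$ to $1-\xi_i$, where $\xi_i\ge0$. Problem $(P_C)$ adds the penalty $C\sum_i\xi_i$ to the objective, and $(\bar P_C)$ adds $\frac C2\sum_i\xi_i^2$.

Lin (2001) proved that if $(P_0)$ is feasible, then $(P_0)$ and $(D_0)$ are solvable, and $(P_C)$ has the same $w$ as $(P_0)$ exactly when

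$$C\ge C^*\equiv\min\{\max_i\alpha_i\mid\alpha\text{ solves }(D_0)\}.$$

He also showed that $(\bar P_C)$ recovers $w$ in the limit $C\to\infty$. These results do not say when $(P_0)$ is feasible, or how large $\|w\|$ and $C^*$ are. We study these questions for arbitrary training vectors and independent random labels. The noise level of a label is $\eta_i\equiv\min(\Pr(y_i=1),\Pr(y_i=-1))$. The labels are *fair* if every $\eta_i=1/2$.

We begin with feasibility. Cover (1965) showed that a linear classifier with $m$ parameters separates about $2m$ fair labels, provided the data are in general position. Binary, sparse, and repeated data often violate this assumption. In Section 2 we compare infeasibility with the affine dependence of a random subset of the data. For fair labels this comparison also follows from classical counting results. Our proof uses only convexity, so it extends to other noise levels and to optimal values.

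Section 3 treats the margin and the penalty parameter. Precise asymptotics are known for special random models of the data; see, for example, Gardner (1988) and Liu (2019). It is also known that the SVM interpolates *all* labels when the effective dimension is much larger than $l$ (Hsu et al. 2021; Kaushik et al. 2023). We prove that, for every data set, every kernel, and fair labels,

$$\mathbb E\,\tau(S_{1/2})\ \le\ \mathbb E\|w\|^2\ \le\ \epsilon^{-2}\,\mathbb E\,\tau(S_{(1+\epsilon)/2}),\qquad 0<\epsilon\le1 .$$

Here $S_p$ is a random subset of density $p$, and $\tau(S)$ is the mean squared norm needed to interpolate random signs on $S$. We also prove tail versions, which control $C^*$.

In Section 4 we consider polynomial kernels on $\{1,-1\}^n$. If the whole cube is the training set, the least degree for which $(P_0)$ is feasible is the *threshold degree* of the labeling. Wang and Williams (1991) conjectured that it is almost always $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$; see also Aspnes et al. (1994) and Baldi and Vershynin (2019). The lower bound is due to Anthony (1995) and, independently, Alon. O'Donnell and Servedio (2008) proved the upper bound $n/2+O(\sqrt{n\log n})$. We prove the conjectured upper bound $\lceil n/2\rceil$. Section 5 gives conclusions and states what remains open.

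## 2 Feasibility of the Hard Margin Problem

Let $M\subset R^l$ be the subspace of all decision vectors $(\langle w,\phi(x_i)\rangle+b)_{i=1}^l$. For $S\subset\{1,\dots,l\}$, let $M_S$ be its projection onto the coordinates in $S$, and put $\nu(S)\equiv|S|-\dim M_S$. We call $S$ *independent* if $\nu(S)=0$. Equivalently, the vectors $\phi(x_i)$, $i\in S$, are affinely independent.

For a number or a vector $p$, the random set $S_p$ contains each $i$ independently with probability $p_i$.

Our first lemma replaces random inequalities by random equalities. For fair labels it is a form of the lopsidedness of convex sets (Lawrence 1983). Exchanging one coordinate at a time is the method of McDiarmid (1981).

**Lemma 2.1** *Let $G\subset R^l$ be convex and $t\in R^l$. Let $\beta(p)$ be the probability that some $f\in G$ satisfies $f_i=t_i$ for all $i\in S_p$. Then*

$$\beta(1-\eta)\le\Pr\big(\text{some }f\in G\text{ satisfies }y_i(f_i-t_i)\ge0\text{ for all }i\big)\le\beta(\eta).$$

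**Proof.** We replace the random inequalities by random equalities, one index at a time. At index $i$, condition on the constraints at all other indices. The values of $f_i$ attained by the points of $G$ that satisfy those constraints form an interval.

If the interval is empty, both systems are infeasible. If it contains $t_i$, both are feasible. Otherwise it lies strictly on one side of $t_i$. The system with the inequality is then feasible with probability $\eta_i$ or $1-\eta_i$, while the other system is feasible with probability $1-p_i$.

Hence the replacement cannot increase the probability of feasibility if $p_i=1-\eta_i$, and cannot decrease it if $p_i=\eta_i$. $\square$

In $(P_0)$ we have $t=y$, so $t$ depends on the labels and the lemma does not apply directly. We get around this by adding two solutions.

**Theorem 2.2** *For any training vectors and any kernel,*

$$\Pr(S_\eta\text{ is dependent})\le\Pr((P_0)\text{ is infeasible})\le2\Pr(S_{1-\eta}\text{ is dependent}).$$

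**Proof.** Choose $t\in[-1,1]^l$ outside the finitely many proper subspaces $\{t\mid t_S\in M_S\}$, where $S$ is dependent. Then $t_S\in M_S$ if and only if $S$ is independent, and the same holds for $-t$.

A feasible point of $(P_0)$ gives $f\in M$ with $y_i(f_i-t_i)\ge0$ for all $i$. Lemma 2.1 with $G=M$ therefore proves the first inequality.

Next apply the lemma to $t$ and to $-t$. With probability at least $1-2\Pr(S_{1-\eta}\text{ is dependent})$, there are $f,f'\in M$ such that

$$y_i(f_i-t_i)\ge0,\qquad y_i(f'_i+t_i)\ge0,\qquad i=1,\dots,l.$$

The set $\{i\mid f_i=t_i\}$ is independent, so some $g\in M$ equals $y$ on it. Adding a small positive multiple of $g$ to $f$ makes all inequalities for $f$ strict. Then $y_i(f_i+f_i')>0$ for all $i$, and scaling gives a feasible point of $(P_0)$. $\square$

For fair labels, the first inequality also follows from Pajor's (1985) form of the Sauer–Shelah lemma. The second follows from the formula of Winder (1966), which gives the probability of feasibility as $\mathbb E(-1)^{\nu(S_{1/2})}$. Related comparisons for graphs are in Kozma and Moran (2013).

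The factor 2 is attained by the four corners of a square with the linear kernel. There, two labelings are inseparable and one subset is dependent.

Thus the capacity is twice the sample size at which dependencies appear. This need not be twice the dimension, as sparse data show.

**Corollary 2.3** *Fix $k\ge3$, and draw the $x_i$ independently and uniformly from the vectors in $\{0,1\}^n$ with exactly $k$ ones. Use the linear kernel and fair labels, and let $n\to\infty$ with $l/n\to\rho$. Let $c_k$ be the threshold of random $k$-XORSAT, so that $c_3\approx0.918$. The probability that $(P_0)$ is feasible tends to $1$ if $\rho<2c_k$, and to $0$ if $\rho>2c_k$.*

**Proof.** By Pittel and Sorkin (2016), a sample of $cn$ such vectors has the following properties with probability tending to one. If $c<c_k$, it is linearly independent modulo 2, and hence over the reals. If $c>c_k$, its 2-core has more vectors than nonzero coordinates, so it is dependent.

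All the vectors have coordinate sum $k$, so linear and affine independence agree. Since $|S_{1/2}|/n\to\rho/2$ in probability, Theorem 2.2 applies. $\square$

## 3 Margins and Penalty Parameters

We treat all formulations together. For a convex function $F:R^l\to[0,\infty]$, define

$$V(y,t)\equiv\inf\{F(f)\mid y_i(f_i-t_i)\ge0\ \forall i\},\qquad W(S,t)\equiv\inf\{F(f)\mid f_i=t_i\ \forall i\in S\},$$

and $V(y)\equiv V(y,y)$. The function $V(y,t)$ is convex in $t$. The examples we need are

$$F(f)=\inf_{w,b}\Big\{\|w\|^2+\sum_i\psi\big(f_i-\langle w,\phi(x_i)\rangle-b\big)\Big\}.$$

If $\psi$ is zero at the origin and infinite elsewhere, $V(y)$ is twice the optimal value of $(P_0)$. The choices $\psi(s)=2C|s|$ and $\psi(s)=Cs^2$ give $(P_C)$ and $(\bar P_C)$. In each case, $W(S,t)$ is the value of an interpolation or regression problem on $S$.

Below, $\sigma$ is a vector of independent fair signs, independent of the random sets.

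**Theorem 3.1** *Let $0<\epsilon\le1$ and $B\ge0$.*

*(a) $\Pr(V(y)>B)\ge\Pr(W(S_\eta,\sigma)>B)$.*

*(b) There is a random pair $(S,t)$, with $S$ distributed as $S_{1-(1-\epsilon)\eta}$ and all $|t_i|\le2/\epsilon$, such that*

$$\Pr(V(y)>B)\le2\Pr(W(S,t)>B).$$

*For fair labels, the signs of the $t_i$ are independent and fair, given $S$ and $|t_1|,\dots,|t_l|$.*

*(c) For fair labels, $\ \mathbb E\,W(S_{1/2},\sigma)\le\mathbb E\,V(y)\le\mathbb E\,W(S_{(1+\epsilon)/2},\sigma/\epsilon)$.*

**Proof.** Apply Lemma 2.1 to $G=\{F<B'\}$ and let $B'$ decrease to $B$. For each fixed $t$ this gives

$$\Pr(W(S_\eta,t)>B)\le\Pr(V(y,t)>B)\le\Pr(W(S_{1-\eta},t)>B).\tag{3.1}$$

Since $V(y)\ge V(y,t)$ for every sign vector $t$, averaging over $t$ proves (a). Integrating over $B$ gives the first inequality of (c).

For (b), let $U_1,\dots,U_l$ be independent and uniform on $[-1/\epsilon,1/\epsilon]$, independent of $y$. Put $t=y+U$. By convexity,

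$$V(y)\le\tfrac12V(y,y+U)+\tfrac12V(y,y-U).$$

The two terms have the same distribution, so $\Pr(V(y)>B)\le2\Pr(V(y,t)>B)$.

Given $t$, the labels are still independent. If $|t_i|\le1/\epsilon-1$, both labels give $t_i$ the same density, so $y_i$ keeps its original distribution. Otherwise $t_i$ determines $y_i$. The second case has probability $\epsilon$.

Now apply (3.1) conditionally on $t$. The resulting set $S$ contains $i$ with probability $1-\eta_i$ in the first case and with probability 1 in the second. Hence $S$ has the stated distribution. It depends on $t$ only through the $|t_i|$. For fair labels the $t_i$ are independent and symmetric, which completes (b).

For the second inequality of (c), couple $\sigma$ to $y$ by setting $\sigma_i=y_i$ with probability $(1+\epsilon)/2$, independently for each $i$. Then $\mathbb E(\sigma/\epsilon\mid y)=y$, and Jensen's inequality gives $\mathbb E\,V(y)\le\mathbb E\,V(y,\sigma/\epsilon)$. Given $\sigma$, the labels are independent with noise level $(1-\epsilon)/2$. Apply (3.1) conditionally on $\sigma$ and integrate over $B$. $\square$

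For $(P_0)$ these bounds can be made explicit. Define

$$\tau(S)\equiv\sum_{i\in S}\operatorname{dist}\big(\phi(x_i),\ \operatorname{aff}\{\phi(x_j)\mid j\in S,\ j\ne i\}\big)^{-2},$$

with $\tau(S)=0$ if $|S|\le1$. This quantity does not involve the labels, and it is infinite exactly when $S$ is dependent. If $(P_0)$ is infeasible, we set $\|w\|=C^*=\infty$.

**Theorem 3.2** *Let $w$ solve $(P_0)$ with fair labels. For $0<\epsilon\le1$ and $B,u>0$,*

$$\mathbb E\,\tau(S_{1/2})\le\mathbb E\|w\|^2\le\epsilon^{-2}\,\mathbb E\,\tau(S_{(1+\epsilon)/2}),\tag{3.2}$$

$$\Pr(\|w\|^2>B)\ge\tfrac1{12}\Pr(\tau(S_{1/2})>2B),\tag{3.3}$$

$$\Pr(\|w\|^2>4uB/\epsilon^2)\le2\Pr(\tau(S_{(1+\epsilon)/2})>B)+2/u.\tag{3.4}$$

**Proof.** Suppose that $S$ is independent. The minimum norm vector interpolating $t_S$ depends linearly on $t_S$, so $W(S,t)=t_S^THt_S$ with $H$ positive semidefinite. The entry $H_{ii}$ is the least $\|w\|^2$ that gives decision value 1 at $i$ and 0 on the rest of $S$. This is the $i$th term of $\tau(S)$, so $\operatorname{tr}H=\tau(S)$. Therefore

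$$\mathbb E_\sigma W(S,\sigma)=\tau(S),\qquad\mathbb E_\sigma W(S,\sigma)^2=\tau(S)^2+2\sum_{i\ne j}H_{ij}^2\le3\tau(S)^2.$$

By the Paley–Zygmund inequality, $W(S,\sigma)\ge\tau(S)/2$ with probability at least $1/12$.

If $S$ is dependent, the proper subspace $M_S$ contains at most half of the sign vectors. Then $W(S,\sigma)=\infty$ with probability at least $1/2$. Thus (3.2) and (3.3) follow from parts (c) and (a) of Theorem 3.1.

For the pair in part (b), $\mathbb E(W(S,t)\mid S)\le4\tau(S)/\epsilon^2$. Markov's inequality on the event $\tau(S)\le B$ proves (3.4). $\square$

Cover's theorem shows that the density $1/2$ is the right one. It cannot be replaced by a larger constant in (3.3), and no density below $1/2$ can be used in (3.4).

Next we bound the probability that the penalty in $(P_C)$ fails to be exact.

**Corollary 3.3** *For any noise levels, $C>0$, and $0<\epsilon\le1$,*

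$$\tfrac1{12}\Pr\big(\tau(S_\eta)>2lC\big)\le\Pr(C^*>C)\le2\Pr\Big(\tau(S_{1-(1-\epsilon)\eta})>\frac{\epsilon^2C}{2l}\Big).$$

*In particular, for fair labels,*

$$\tfrac1{12}\Pr\big(\tau(S_{1/2})>2lC\big)\le\Pr(C^*>C)\le6\Pr\Big(\tau(S_{1/2})>\frac{C}{2l^3}\Big).$$

**Proof.** The optimality conditions give $\sum_i\alpha_i=\|w\|^2$ for every solution of $(D_0)$, and each class carries half of this sum. Hence

$$\|w\|^2/l\le C^*\le\|w\|^2/2.$$

The proof of (3.3) works for any noise levels if $S_{1/2}$ is replaced by $S_\eta$. This gives the lower bounds. The first upper bound follows from Theorem 3.1(b), because $W(S,t)\le4l\tau(S)/\epsilon^2$.

For the last bound take $\epsilon=1/l$. Each set is at most $(1+1/l)^l<3$ times as likely under $S_{(1+\epsilon)/2}$ as under $S_{1/2}$. $\square$

Problem $(\bar P_C)$ is a hard margin problem whose kernel matrix has been increased by $I/C$. So Theorem 3.2 also bounds its optimal value for each $C$. The next result describes its limit even when $(P_0)$ is infeasible.

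**Corollary 3.4** *Let $(w_C,b_C,\xi_C)$ solve $(\bar P_C)$ with fair labels. Then $L\equiv\lim_{C\to\infty}\|\xi_C\|^2$ exists, and for $0<\epsilon\le 1$,*

$$\mathbb E\,\nu(S_{1/2})\le\mathbb E\,L\le\epsilon^{-2}\,\mathbb E\,\nu(S_{(1+\epsilon)/2}).$$

**Proof.** Every feasible $(w,b,\xi)$ satisfies $\|\xi_C\|^2\le\|\xi\|^2+\|w\|^2/C$. Thus $L$ is the infimum of $\|\xi\|^2$ over the feasible points. This equals $V(y)$ for $F(f)=\operatorname{dist}(f,M)^2$. For this $F$, the quantity $W(S,\sigma)=\operatorname{dist}(\sigma_S,M_S)^2$ has mean $\nu(S)$. Now use Theorem 3.1(c). $\square$

## 4 Polynomial Kernels on Binary Data

In this section the labels are fair, $x_i\in\{1,-1\}^n$, and $K(x,x')=(1+x^Tx'/n)^d$. For $J\subset\{1,\dots,n\}$, let $\chi_J(x)$ be the product of the coordinates of $x$ in $J$. Expanding the power gives

$$K(x,x')=\sum_{|J|\le d}\kappa_J\chi_J(x)\chi_J(x'),\qquad\kappa_J\ge n^{-d}.$$

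The decision functions are therefore the polynomials of degree at most $d$. They form a space of dimension $m=\sum_{k\le d}\binom nk$.

We first show that, for fixed degree, Cover's capacity is attained with a margin of order at least $l^{-1/2}$. For $d=1$, the feasibility statement goes back to Füredi (1986).

**Theorem 4.1** *Fix $d\ge1$ and $\rho<2$. Let $l\le\rho m$, and let the $x_i$ be independent and uniform. As $n\to\infty$, $(P_0)$ is feasible with probability tending to one, and $\|w\|^2/l$ and $C^*/l$ are bounded in probability.*

**Proof.** Choose $\epsilon,\theta\in(0,1)$ with $\rho(1+\epsilon)/2<1-\theta$. With probability tending to one, $S=S_{(1+\epsilon)/2}$ has at most $(1-\theta)m$ elements. Fix such an $S$ and an index $i\in S$, and condition on the other training vectors.

Write $\chi=(\chi_J)_{|J|\le d}$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the $\chi(x_j)$, $j\in S\setminus\{i\}$, and put $g(x)=\chi(x)^T\Pi\chi(x)$. The $i$th term of $\tau(S)$ is at most $n^d/g(x_i)$. Moreover, $\mathbb E g=\operatorname{tr}\Pi\ge\theta m$.

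Each coordinate belongs to at most $dm/n$ of the sets $J$. So a given nonempty set is the symmetric difference of at most $2dm/n$ pairs $(J,J')$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\operatorname{Var}g\le\frac{2dm}n\sum_{J,J'}\Pi_{JJ'}^2\le\frac{2dm^2}n.$$

Since $g$ has degree at most $2d$, Bonami's inequality (O'Donnell 2014, Chapter 9) gives $\|g-\mathbb Eg\|_r\le(r-1)^d\|g-\mathbb Eg\|_2$ for $r\ge2$. Taking $r=2d+2$, we obtain $\Pr(g<\theta m/2)=O(n^{-d-1})$.

A union bound over $O(n^d)$ indices shows that $\tau(S)\le2ln^d/(\theta m)=O(l)$ with probability tending to one. The result follows from (3.4) and $C^*\le\|w\|^2/2$. $\square$

We now take the whole cube as the training set, with $d=\lceil n/2\rceil$. Then $m/2^n$ exceeds $1/2$ only by a quantity of order $n^{-1/2}$, and we must show that a random half is still independent.

We work modulo 2, where this is a question about Reed–Muller codes on the erasure channel. Kudekar et al. (2017) proved that these codes achieve capacity, by combining a sharp threshold with an area identity. We follow their method, but we need an estimate within this small gap to capacity.

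The usual threshold bound would give a factor of order $n$ in the next lemma, which is not enough. A factor of order $n\ln n$, due to Bourgain and Kalai (1997), is used by Kudekar et al. We give a short proof of a slightly weaker form. The splitting into blocks follows Bourgain and Kalai and also Kelman et al. (2020).

**Lemma 4.2** *There is a constant $c_0>0$ with the following property for all large $n$. Let $\mathcal A$ be an increasing family of subsets of $\Omega=\mathbb F_2^n\setminus\{0\}$, invariant under all invertible linear maps. Put $h(p)=\Pr(S_p\in\mathcal A)$, where $S_p\subset\Omega$. Then for $1/4\le p\le3/4$,*

$$h'(p)\ge\Lambda\,h(p)(1-h(p)),\qquad\Lambda\equiv c_0\,\frac{n\ln n}{\ln\ln n}.$$

**Proof.** The letter $c$ denotes positive absolute constants. We use the $p$-biased Fourier expansion, with the standard hypercontractive and logarithmic Sobolev inequalities (O'Donnell 2014, Chapters 8–10):

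$$\sum_{|J|\le k}\hat u(J)^2\le c^k\|u\|_{4/3}^2,\qquad\operatorname{Ent}(u^2)\le c\sum_J|J|\,\hat u(J)^2.$$

For a function $g$ with values $\pm1$, its *spectral sample* $\mathcal J$ equals $J$ with probability $\hat g(J)^2$. Put $I_z=\Pr(z\in\mathcal J)$. Apply the first inequality to $g$ minus its average over coordinate $z$. The nonzero values of this difference have modulus between $1/2$ and $3/2$, so

$$\Pr(z\in\mathcal J,\ |\mathcal J|\le k)\le c^kI_z^{3/2},\qquad k\ge1.\tag{4.1}$$

Let $g$ be 1 on $\mathcal A$ and $-1$ elsewhere. Set $v=\Pr(\mathcal J\ne\emptyset)=4h(1-h)$ and $I=\mathbb E|\mathcal J|$. Russo's formula gives $I=4p(1-p)h'\le h'$. We may assume that $v>0$ and $I\le n^2v$.

By symmetry, $I_z=I/|\Omega|$. Summing (4.1) over $z$ gives $\Pr(0<|\mathcal J|\le\sqrt n)=o(v)$. Markov's inequality gives $\Pr(|\mathcal J|>n^3)\le v/n$.

Let $j$ be a power of two with $\frac18\log_2n<j\le\frac14\log_2n$. Assign the points of $\Omega$ independently and uniformly to $j$ blocks. Let $\pi_a$ be a uniform element of the part of $\mathcal J$ in block $a$, or a blank if that part is empty. We estimate the entropy $H(\pi)$ of $\pi=(\pi_1,\dots,\pi_j)$ in two ways.

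*Lower bound.* Given $\mathcal J$ with $|\mathcal J|>\sqrt n$, there is no blank with probability $1-o(1)$. Conditionally on this, $\pi$ is a uniform tuple of distinct elements of $\mathcal J$. It is linearly dependent with probability at most $j2^j/(\sqrt n-j)=o(1)$.

We can therefore fix a partition for which the event

$$\mathcal G=\{|\mathcal J|\le n^3,\ \pi\text{ has no blank and is linearly independent}\}$$

has probability at least $v/2$.

There are at least $2^{(n-1)j}$ independent $j$-tuples, and the linear group permutes them transitively. Hence any one of them lies in a spectral sample of size at most $n^3$ with probability at most $vn^{3j}2^{-(n-1)j}$. Given $\mathcal G$, each value of $\pi$ thus has probability at most $2n^{3j}2^{-(n-1)j}$. It follows that

$$H(\pi)\ge\Pr(\mathcal G)\,H(\pi\mid\mathcal G)\ge c\,vjn.\tag{4.2}$$

*Upper bound.* Let $A$ be a union of blocks. Fix the coordinates outside $A$ at random, and form the variables $\pi_a$ for the blocks in $A$ from the spectral sample of the restricted function. Let $H_A$ be their joint entropy, averaged over the restriction. Thus $H_\Omega=H(\pi)$.

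Suppose first that $A$ is a single block. For the restricted function, let $q_z$ be the probability that $z$ is selected. By (4.1), $q_z\le c^kI_z^{3/2}+I_z/k$, and also $q_z\le I_z$. Taking $k$ to be a small multiple of $\ln(1/I_z)$, as in Talagrand (1994), gives $q_z\le cI_z/(1+\ln(1/I_z))$. The entropy, including the blank, is at most $\sum_zq_z(1+\ln(1/q_z))\le c\sum_zI_z$. Averaging over the restriction, we get

$$H_A\le c\,\mathbb E|\mathcal J\cap A|.\tag{4.3}$$

Next let $A$ and $A'$ be disjoint unions of blocks, and fix the coordinates outside $A\cup A'$. Let $\mathcal J'$ be the spectral sample of the restricted function. Expand that function in the coordinates of $A$ only. Its coefficients $g_J(\omega)$, $J\subset A$, depend on the coordinates $\omega$ in $A'$.

Choose $\omega$ at random, and then choose $J$ with probability $g_J(\omega)^2$. This $J$ has the distribution of $\mathcal J'\cap A$. Its mutual information with $\omega$ is

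$$\sum_{J\subset A}\operatorname{Ent}(g_J^2)\le c\,\mathbb E|\mathcal J'\cap A'|.$$

By data processing, conditioning on $\omega$ lowers the entropy of the elements selected in $A$ by at most this amount. The same holds with $A$ and $A'$ exchanged. Subadditivity of entropy and averaging now give

$$H_{A\cup A'}\le H_A+H_{A'}+c\,\mathbb E|\mathcal J\cap(A\cup A')|.\tag{4.4}$$

Merge the blocks in pairs, in $\log_2j$ rounds. By (4.3) and (4.4), $H(\pi)\le cI(1+\log_2j)$. Comparing this with (4.2) gives $I\ge c\,vn\ln n/\ln\ln n$. $\square$

For $Z\subset\mathbb F_2^n$, let $\nu_d(Z)$ be $|Z|$ minus the dimension of the space of polynomials over $\mathbb F_2$ of degree at most $d$, restricted to $Z$. Put $\nu_{-1}(Z)=|Z|$.

The next lemma says that many dependencies require many points. It is a convenient form of the generalized Hamming weight bound for Reed–Muller codes (Wei 1991).

**Lemma 4.3** *If $q\ge1$ and $\lambda=2^q-1$, then $\nu_d(Z)\le\lambda^{-(d+1)}|Z|^q$ for all $d\ge-1$.*

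**Proof.** This is clear if $d=-1$ or $|Z|\le1$. Otherwise split $Z$ by a coordinate into nonempty sets with $|Z_0|\ge|Z_1|$. Some affine function is 0 on $Z_0$ and 1 on $Z_1$. Its products with polynomials of degree at most $d-1$ vanish on $Z_0$, so

$$\nu_d(Z)\le\nu_d(Z_0)+\nu_{d-1}(Z_1).$$

By induction on $|Z|$, this is at most $\lambda^{-(d+1)}(|Z_0|^q+\lambda|Z_1|^q)$. Finally, $(s+1)^q-s^q\ge\lambda$ for $s\ge1$. Take $s=|Z_0|/|Z_1|$. $\square$

We can now prove the main result of this section. Using generalized Hamming weights to pass from few dependencies to none is an idea of Pfister, Sprumont, and Zémor (2025).

**Theorem 4.4** *Let the training set be $\{1,-1\}^n$, with fair labels. With probability tending to one as $n\to\infty$, $(P_0)$ is feasible for $d=\lceil n/2\rceil$ and infeasible for $d=\lfloor n/2\rfloor-1$. Hence almost every Boolean function has threshold degree $n/2$ if $n$ is even, and $(n\pm1)/2$ if $n$ is odd.*

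**Proof.** Let $d=\lceil n/2\rceil$ and let $n$ be large. By Stirling's formula,

$$\frac m{2^n}\ge\frac12+\frac1{3\sqrt n}.\tag{4.5}$$

The polynomials of degree at most $\lfloor n/2\rfloor-1$ have dimension $2^n-m$. With probability tending to one, $S_{1/2}$ has more points than this and is dependent. Theorem 2.2 proves the statement on infeasibility.

For feasibility, identify the cube with $\{0,1\}^n$, which does not change degrees. The matrix of values of the monomials then has integer entries. If some of its rows are independent modulo 2, they are independent over the reals. By Theorem 2.2, it is enough to prove

$$\Pr(\nu_d(S_{1/2})=0)\to1.\tag{4.6}$$

First we show that a slightly denser set has few dependencies. Let $h(p)$ be the probability that every polynomial over $\mathbb F_2$ of degree at most $d$ which vanishes on $S_p\setminus\{0\}$ also vanishes at 0. This is the probability that adding the point 0 increases $\nu_d$. Invertible affine maps preserve degrees, so Lemma 4.2 applies to $h$, and the same probability is obtained at every other point. Hence

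$$\frac{\mathrm d}{\mathrm dp}\,\mathbb E\,\nu_d(S_p)=2^nh(p),\qquad\int_0^1(1-h(p))\,\mathrm dp=\frac m{2^n}.\tag{4.7}$$

Put $p_0=\frac12+\frac1{4\sqrt n}$ and $p_1=\frac12+\frac1{8\sqrt n}$. Suppose that $h(p_0)>1/2$. Lemma 4.2 then gives $1-h(p)\le\exp(-\Lambda(p-p_0))$ on $[p_0,3/4]$. Since $h$ is increasing, (4.7) gives

$$m/2^n\le p_0+1/\Lambda+\exp(-\Lambda/5),$$

which contradicts (4.5). Thus $h(p_0)\le1/2$, and a second use of the lemma gives

$$h(p_1)\le\exp\big(-\Lambda/(8\sqrt n)\big)\le\exp(-4\sqrt{n\ln n}).$$

By (4.7), $\mathbb E\,\nu_d(S_{p_1})\le2^nh(p_1)$. So with probability tending to one,

$$\nu_d(S_{p_1})\le k_0\equiv2^n\exp(-3\sqrt{n\ln n}).\tag{4.8}$$

Next we remove these dependencies. Delete each point of $S_{p_1}$ at an independent exponential time of mean one. At time $\ln(2p_1)\ge1/(5\sqrt n)$, the remaining set is distributed as $S_{1/2}$.

Suppose that the current set has $\nu_d=k\ge1$. Let $Z$ consist of its points that occur in some linear dependency. Then $\nu_d(Z)=k$, and Lemma 4.3 gives $|Z|\ge(k\lambda^{d+1})^{1/q}$. Deleting a point of $Z$ lowers $\nu_d$ by one, while deleting any other point leaves the dependencies unchanged. Given (4.8), the expected time to reach $\nu_d=0$ is therefore, for any $q>1$, at most

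$$\sum_{1\le k\le k_0}(k\lambda^{d+1})^{-1/q}\le\frac q{q-1}\Big(k_0^{\,q-1}\lambda^{-(d+1)}\Big)^{1/q}.\tag{4.9}$$

Take $q=1+s$ with $s=\sqrt{(\ln n)/n}$. The function $\ln(2e^a-1)$ vanishes at zero, has derivative 2 there, and has second derivative at least $-2$ for $a\ge0$. Hence $\ln\lambda\ge2s\ln2-s^2$. Since $d+1\ge n/2$,

$$\ln\big(k_0^{\,s}\lambda^{-(d+1)}\big)\le(sn\ln2-3\ln n)-\big(sn\ln2-\tfrac12\ln n\big)\le-2\ln n.$$

As $q\le2$, the bound (4.9) is at most $2/(sn)=2/\sqrt{n\ln n}$. By Markov's inequality, a dependency survives until time $1/(5\sqrt n)$ with conditional probability at most $10/\sqrt{\ln n}$. This proves (4.6). $\square$

## 5 Conclusions

With fair labels, the margin and the exact penalty threshold of an SVM are governed by an interpolation problem on about half of the data. The comparison holds for every kernel and every data set. Because Theorem 3.1 uses only convexity, it also applies to formulations with other convex regularizers or with convex restrictions on $w$. On the Boolean cube, the feasibility comparison and a fine estimate for Reed–Muller codes give the conjectured threshold degree of a typical function.

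Three questions remain. For odd $n$, Wang and Williams also conjectured that the two possible degrees are asymptotically equally likely, and we have not proved this. Theorem 4.4 gives no useful bound on the margin, since independence modulo 2 says little about $\tau$. Finally, our bounds on $\|w\|$ have constants independent of $l$, but those on $C^*$ lose polynomial factors.
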